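# Learning a cost that is safe to optimize: matching PAC bounds for inverse reinforcement learning with linear costs in continuous spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost that makes an expert optimal may also make very poor policies optimal. We study discounted Markov decision processes and call a learned cost *$\varepsilon$-faithful* if the expert is $\varepsilon$-optimal for it and the true regret of every policy is at most its learned regret plus $\varepsilon$. We assume that the true cost belongs to a known bounded class of linear dimension $n$.

For a known compact, continuous model and an optimal expert, the minimax number of demonstrations needed to find a faithful cost in the span of the class is $\widetilde\Theta(n^2/\varepsilon)$.

For unknown dynamics, we assume a generative model and a bounded class $\mathbf W$ of cost–value pairs that contains the true cost with its optimal value function. We show that $O(n\log|\mathbf W|/\varepsilon)$ demonstrations suffice, with a covering number replacing $|\mathbf W|$ for infinite classes, and that this is optimal in the worst case. The bound does not involve the dimensions of the state and action spaces, and needs no coverage or continuity assumption. For linear classes, the algorithm solves polynomially many linear programs and no forward problem. Its output is a cost in the span plus a rarely active correction, which is evaluated through the generative model. Without the correction, no polynomial-time algorithm exists unless $\mathrm{NP}=\mathrm{RP}$, even for two cost features and known dynamics.

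## 1 Introduction

Inverse reinforcement learning (IRL) seeks a cost function under which an observed expert is optimal [15]. The recovered cost is usually passed to a planner, so it should also rule out behavior that the expert would reject. Optimality of the expert does not ensure this, as the zero cost shows.

Kamoutsi, Schmitt-Förster, Sutter, Cevher and Lygeros [10] gave a linear programming treatment of IRL in continuous spaces that needs no forward solver. They expand the cost and the value function in finite bases, normalize the Bellman slack as in [16], and sample the Bellman inequalities. Their work leaves two questions.

The first concerns ambiguity. Their guarantee says that the expert is nearly optimal for the recovered cost, but says nothing about the other policies that this cost favors. The second concerns dimension. They need on the order of $\varepsilon^{-\dim(\mathcal X\times\mathcal A)}$ sampled constraints, and they ask whether sampling from the expert's occupancy measure could scale better [10, Remark 4.1].

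**Contributions.** We address both questions through a stronger goal, *faithfulness* (Definition 3.1). Any policy that nearly minimizes a faithful cost is nearly optimal for the unknown true cost. Throughout, the candidate costs span a space of dimension at most $n$.

1. *Known dynamics.* For a compact, continuous model, costs bounded by one and an optimal expert, $\widetilde O(n^2/\varepsilon)$ demonstrations yield a faithful cost in the span (Theorem 4.1). In the worst case, $\Omega(n^2/\varepsilon)$ are necessary for outputs in or near the span (Theorem 5.1).

2. *Unknown dynamics.* Suppose that a class $\mathbf W$ of cost–value pairs, with temporal differences bounded by $B$, contains the true cost and a certificate of the expert's near-optimality. Then $O(Bn\log|\mathbf W|/\varepsilon)$ constraints sampled from the expert's occupancy measure yield a faithful cost (Theorem 4.2). The value class may be nonlinear. The output includes a correction that calls the generative model when it is evaluated. In the worst case, no learner making finitely many such calls needs fewer demonstrations, up to a constant factor (Theorem 5.2).

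3. *Computation.* For linear classes, the second algorithm runs in polynomial time (Corollary 4.1). Finding a faithful cost without the correction is NP-hard, and so is approximately solving the inverse program of [10] (Theorem 5.3).

Sampling from the expert therefore removes the curse of dimensionality, provided that the cost may be corrected where its Bellman inequalities fail.

**Related literature.** One response to ambiguity is to estimate the whole set of feasible costs [14, 24]. This takes a number of samples that grows with the state space, even in linear MDPs [13]. Single representatives have been chosen as centroids [12] or by comparison with a baseline policy [11], with guarantees for finite models. Kim et al. [11] also note the role of the relative interior of the feasible set. Skalse et al. [19] show that a proxy that never reverses a comparison of policies is trivial or equivalent to the true cost. Faithfulness only asks for a one-sided comparison of regrets.

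The closest fast rates are those of Schlaginhaufen and Kamgarpour [17] and Fatemi et al. [6]. The former treat entropy-regularized IRL in Borel spaces under a curvature condition. Their estimator uses the soft-optimal value, and their policy guarantee concerns the soft-optimal policy. The latter prove tight rates, linear in the number of parameters, for noiseless inverse optimization. Apprenticeship learning [1, 20] and value-based imitation [21] return a policy. To our knowledge, no earlier result gives one cost that explains an unregularized expert and bounds the true regret of all policies at a sample size independent of the state and action spaces.

Several of our tools are known. Barycentric spanners are due to Awerbuch and Kleinberg [2]. De Farias and Van Roy [4] showed that few sampled Bellman inequalities enforce most of the others. Penalizing uncertain behavior appears in [3, 24], and absorbing a Bellman residual into the cost appears in the analysis of [23]. We use a first-deviation argument as in [7], the rare-point construction of [5], and Selman's selector argument [18].

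**Basic definitions and notations.** Functions are bounded and Borel measurable. We write $\langle\mu,\phi\rangle=\int\phi\,d\mu$, $t_-=\max\{-t,0\}$ and $[n]=\{1,\dots,n\}$. The covering number $\mathcal N(\mathbf F,r)$ is the least number of closed sup-norm balls of radius $r$, centered in $\mathbf F$, that cover $\mathbf F$. If $\mathbf F$ is bounded by $K$ and lies in a space of dimension $D$, the usual volume argument gives

$$\mathcal N(\mathbf F,r)\le(1+2K/r)^D. \tag{1}$$

The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

## 2 Markov decision processes and linear programming formulation

**Control model.** We consider Borel state and action spaces $\mathcal X$ and $\mathcal A$, a transition kernel $\mathsf P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\nu_0$. Policies, including the expert $\pi_{\mathrm E}$, may be randomized and history-dependent. *Demonstrations* are independent trajectories of $\pi_{\mathrm E}$. A *generative model* returns an independent draw from $\mathsf P(\cdot|x,a)$ when called at $(x,a)$.

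**Occupancy measures and regret.** We normalize occupancy measures to have mass one:

$$\mu^\pi(\cdot)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_{\nu_0}[(x_t,a_t)\in\cdot\,],\qquad \mu_{\mathrm E}=\mu^{\pi_{\mathrm E}}.$$

Stopping a demonstration at an independent geometric time gives a sample from $\mu_{\mathrm E}$. The *regret* of $\pi$ under a cost $c$ is

$$R_c(\pi)=\langle\mu^\pi,c\rangle-\inf_{\pi'}\langle\mu^{\pi'},c\rangle .$$

This is $1-\gamma$ times the suboptimality in total discounted cost.

**Bellman slacks.** Let $T_\gamma^*u(x,a)=u(x)-\gamma\int u(y)\,\mathsf P(dy|x,a)$. The *slack* of a pair $w=(c,u)$ is $g_w=c-T_\gamma^*u$. Telescoping gives $\langle\mu^\pi,T_\gamma^*u\rangle=(1-\gamma)\langle\nu_0,u\rangle$ for every $\pi$. Hence, for all policies $\pi,\pi'$ and every constant $\eta$,

$$\langle\mu^\pi-\mu^{\pi'},c\rangle=\langle\mu^\pi-\mu^{\pi'},g_w+\eta\rangle. \tag{2}$$

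The next assumption is needed only in Section 4.1.

**Assumption 2.1.** The spaces $\mathcal X$ and $\mathcal A$ are compact metric spaces, and $\mathsf P$ is weakly continuous.

Under this assumption, every continuous cost $c$ admits an optimal stationary policy, and its optimal value function $V_c^\star$ solves the Bellman equation [9]. Thus $g_c:=c-T_\gamma^*V_c^\star$ satisfies

$$g_c\ge0,\qquad \langle\mu^\pi,g_c\rangle=R_c(\pi),\qquad \|g_c-g_{c'}\|_\infty\le\frac{2\|c-c'\|_\infty}{1-\gamma}. \tag{3}$$

The last bound follows from $\|V_c^\star-V_{c'}^\star\|_\infty\le\|c-c'\|_\infty/(1-\gamma)$.

## 3 Inverse reinforcement learning and characterization of faithful costs

A cost $c$ is *inverse feasible* if $R_c(\pi_{\mathrm E})=0$. The normalization $\int g_w\,d(x,a)=1$ of [10] does not make such a cost safe to optimize.

For example, take one state, $\mathcal A=[0,1]^2$, true cost $2a_1$, and an expert who plays the origin. The cost $2a_2$, paired with $u=0$, is inverse feasible and normalized. Yet the action $(1,0)$ is optimal for it and has the largest possible true regret.

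**Definition 3.1 (Faithful cost).** A cost $\hat c$ is *$\varepsilon$-faithful* for the true cost $c^\star$ and the expert $\pi_{\mathrm E}$ if

$$R_{\hat c}(\pi_{\mathrm E})\le\varepsilon\qquad\text{and}\qquad R_{c^\star}(\pi)\le R_{\hat c}(\pi)+\varepsilon\quad\text{for every policy }\pi .$$

The two conditions compete. Scaling up $\hat c$, or penalizing all undemonstrated behavior, helps with the second and can destroy the first.

**Proposition 3.1 (Exact faithfulness).** Let $c^\star$ be inverse feasible. Then $\hat c$ is $0$-faithful if and only if $\hat c-c^\star$ is inverse feasible.

*Proof.* A cost $c$ is inverse feasible exactly when $\langle\mu^\pi-\mu_{\mathrm E},c\rangle\ge0$ for all $\pi$, and this quantity then equals $R_c(\pi)$. Each of the two conditions in the statement implies that $\hat c$ is inverse feasible. Given this, both say that $\langle\mu^\pi-\mu_{\mathrm E},\hat c-c^\star\rangle\ge0$ for all $\pi$. ∎

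So the learner must find an upper bound on all plausible costs, in the order defined by the inverse feasible cone. In finite dimension, $n$ candidates suffice to build one.

**Lemma 3.1 (Barycentric spanners [2]).** Let $S$ be a nonempty bounded subset of a real vector space of dimension at most $n$. There exist $s_1,\dots,s_n\in S$ such that every $s\in S$ equals $\sum_i\lambda_is_i$ for some coefficients with $|\lambda_i|\le2$.

*Proof.* Let $r=\dim\operatorname{span}S$; the case $r=0$ is trivial. Choose $s_1,\dots,s_r\in S$ whose determinant in this span has at least half the supremal absolute value. Cramer's rule gives $|\lambda_i|\le2$. If $r<n$, repeat a vector and give the copies coefficient zero. ∎

We call such a list a *spanner* of $S$. The following deterministic result underlies both of our algorithms.

**Theorem 3.1 (Regret domination).** Let $w_i=(c_i,u_i)$, $i\in[n]$, be arbitrary pairs and let $\eta\in\mathbb R$. Let $p_i$ be functions such that

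$$G_i:=g_{w_i}+\eta+p_i\ \ge\ |g_{w_i}+\eta|\quad\text{on }\mathcal X\times\mathcal A .$$

Set $\hat c=2\sum_i(c_i+p_i)$ and $\Delta=2\sum_i\langle\mu_{\mathrm E},G_i\rangle$. Then $R_{\hat c}(\pi_{\mathrm E})\le\Delta$. Moreover, for every $c=\sum_i\lambda_ic_i$ with $|\lambda_i|\le2$ and every policy $\pi$,

$$R_c(\pi)\le R_{\hat c}(\pi)+2\Delta+R_c(\pi_{\mathrm E}).$$

*Proof.* Let $G=2\sum_iG_i\ge0$. By (2),

$$R_{\hat c}(\pi)=\langle\mu^\pi,G\rangle-\inf_{\pi'}\langle\mu^{\pi'},G\rangle .$$

The infimum lies in $[0,\Delta]$. This gives $R_{\hat c}(\pi_{\mathrm E})\le\Delta$ and $\langle\mu^\pi,G\rangle\le R_{\hat c}(\pi)+\Delta$. Applying (2) to each pair separately,

$$R_c(\pi)-R_c(\pi_{\mathrm E})=\sum_i\lambda_i\langle\mu^\pi-\mu_{\mathrm E},g_{w_i}+\eta\rangle\le\langle\mu^\pi+\mu_{\mathrm E},G\rangle\le R_{\hat c}(\pi)+2\Delta .\qquad∎$$

The error $\Delta$ is measured only under the expert, although the conclusion covers all policies. Also, only the costs have to be spanned. The functions $u_i$ cancel in (2), so they need no linear relation to the value function of $c$.

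## 4 Towards recovering a faithful cost function

To apply Theorem 3.1, we need a set of candidates that contains $c^\star$ and whose members all have small slack under the expert. There are two obstacles.

(a) The expert is seen only through demonstrations. Section 4.1 treats this difficulty on its own.

(b) The Bellman inequalities cannot be checked everywhere when the dynamics are unknown or the spaces are large. Section 4.2 handles this with the corrections $p_i$.

In both cases the conclusion holds on a single event for all spanners, so no measurable selection is needed.

### 4.1 The case of known dynamics

**Theorem 4.1 (Faithful costs in the span).** Let Assumption 2.1 hold. Let $\mathbf C$ be a set of continuous costs, bounded by $1$, whose span has dimension at most $n$. Suppose that $\pi_{\mathrm E}$ is optimal for $c^\star\in\mathbf C$. Given $\varepsilon,\delta\in(0,1)$, set

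$$\tau=\frac{\varepsilon}{24n},\qquad H=\left\lceil\frac{\ln(1/\tau)}{1-\gamma}\right\rceil,\qquad M=\mathcal N\!\left(\mathbf C,\tfrac{(1-\gamma)\tau}{2}\right).$$

Take $m\ge\tau^{-1}\ln(M/\delta)$ demonstrations. Let $\widehat{\mathbf C}$ consist of those $c\in\mathbf C$ for which $g_c$ vanishes at the first $H$ state–action pairs of every demonstration.

With probability at least $1-\delta$, we have $c^\star\in\widehat{\mathbf C}$, and $\hat c=2\sum_ic_i$ is $\varepsilon$-faithful for every spanner $c_1,\dots,c_n$ of $\widehat{\mathbf C}$.

*Proof.* By (3), $g_{c^\star}$ vanishes almost surely along the demonstrations, so $c^\star\in\widehat{\mathbf C}$.

Fix a cover attaining $M$. For a center $c'$, let $E_{c'}$ be the set of trajectories with $g_{c'}(x_t,a_t)>\tau$ for some $t<H$. With probability at least $1-Me^{-m\tau}\ge1-\delta$, each $E_{c'}$ of expert probability greater than $\tau$ contains a demonstration. We work on this event.

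Let $c\in\widehat{\mathbf C}$ and let $c'$ be its center. By (3), $g_{c'}\le\tau$ at the first $H$ pairs of each demonstration. Hence $E_{c'}$ has probability at most $\tau$.

Along an expert trajectory, let $\kappa$ be the minimum of $H$ and the first time at which $g_{c'}>\tau$. The event $\{\kappa\le t\}$ is determined by the history up to $(x_t,a_t)$, so telescoping gives

$$(1-\gamma)\,\mathbb E\sum_{t\ge\kappa}\gamma^tg_{c'}(x_t,a_t)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge\kappa}\gamma^tc'(x_t,a_t)-\gamma^\kappa V^\star_{c'}(x_\kappa)\Big]\le2\,\mathbb E\gamma^\kappa .$$

The right side is at most $2(\tau+\gamma^H)\le4\tau$. The times before $\kappa$ contribute at most $\tau$ to $\langle\mu_{\mathrm E},g_{c'}\rangle$. Therefore

$$R_c(\pi_{\mathrm E})\le R_{c'}(\pi_{\mathrm E})+2\|c-c'\|_\infty\le6\tau .$$

Now apply Theorem 3.1 with $u_i=V^\star_{c_i}$, $\eta=0$ and $p_i=0$. By (3), $\Delta\le12n\tau=\varepsilon/2$, which proves the claim. ∎

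By (1), $\widetilde O(n^2/\varepsilon)$ demonstrations always suffice, and the horizon enters only through a logarithm. The theorem is purely statistical, since computing $g_c$ requires solving a forward problem.

### 4.2 Sample-based inverse reinforcement learning

We now drop Assumption 2.1 and access $\mathsf P$ only through a generative model. For $w=(c,u)$, define the temporal difference

$$\psi_w(x,a,y)=c(x,a)-u(x)+\gamma u(y).$$

**Assumption 4.1 (Realizability at level $\tau$).** The learner knows a set $\mathbf W$ of pairs such that:

- **(A1)** the costs occurring in $\mathbf W$ form a bounded subset of a space of dimension at most $n$;
- **(A2)** $\|\psi_w\|_\infty\le B$ for all $w\in\mathbf W$;
- **(A3)** some $w^\star=(c^\star,u^\star)\in\mathbf W$ satisfies $g_{w^\star}\ge-\tau$ everywhere and $\langle\mu_{\mathrm E},g_{w^\star}\rangle\le\tau$.

Condition (A3) is the approximate inverse feasibility of [10], in our normalization. By (2), it implies $R_{c^\star}(\pi_{\mathrm E})\le2\tau$. It holds with $\tau=0$ if the expert is optimal and $\mathbf W$ contains $c^\star$ paired with the solution of its Bellman equation.

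**Sampling process.** Fix any *reference distribution* $\rho$ on $\mathcal X\times\mathcal A$ that can be sampled. It specifies where the correction should be inactive.

An *augmented sample* $\zeta=(x,a,y_1,\dots,y_k)$ consists of a pair $(x,a)$ and $k$ independent draws from $\mathsf P(\cdot|x,a)$. Put

$$\hat g_w(\zeta)=\frac1k\sum_{l=1}^k\psi_w(x,a,y_l).$$

Draw independent augmented samples $\zeta_1,\dots,\zeta_m$ with $(x,a)\sim\mu_{\mathrm E}$, one per demonstration, and $\zeta'_1,\dots,\zeta'_m$ with $(x,a)\sim\rho$. Define

$$\widehat{\mathbf W}=\Big\{w\in\mathbf W:\ \ \frac1m\sum_{j=1}^m\hat g_w(\zeta_j)\le5\tau,\quad \hat g_w(\zeta_j)\ge-2\tau,\quad \hat g_w(\zeta'_j)\ge-2\tau\ \ \ \forall j\in[m]\Big\}.$$

**The recovered cost.** Choose $w_i=(c_i,u_i)\in\widehat{\mathbf W}$, $i\in[n]$, so that $c_1,\dots,c_n$ is a spanner of the costs occurring in $\widehat{\mathbf W}$. Set

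$$\bar c=2\sum_{i=1}^nc_i,\qquad \hat p(\zeta)=4\sum_{i=1}^n\big(\hat g_{w_i}(\zeta)+4\tau\big)_-,\qquad p(x,a)=\mathbb E[\hat p(\zeta)\mid x,a]. \tag{4}$$

The output is $\hat c=\bar c+p$. At any pair $(x,a)$, making $k$ fresh calls to the generative model gives the unbiased evaluation $\bar c(x,a)+\hat p(\zeta)$.

**Theorem 4.2 (Faithful costs from realizability).** Let $0<\varepsilon\le B$ and $\delta\in(0,1)$. Suppose that Assumption 4.1 holds with $\tau=\varepsilon/(106n)$. Let $M=\mathcal N(\{\psi_w:w\in\mathbf W\},\tau)$, and take

$$m\ge\frac{2B}{\tau}\ln\frac{4M}{\delta},\qquad k\ge\frac{2B^2}{\tau^2}\ln\frac{16m}{\delta}.$$

With probability at least $1-\delta$, we have $w^\star\in\widehat{\mathbf W}$, and every output of the form (4) has the following properties.

1. The cost $\hat c$ is $\varepsilon$-faithful.
2. The correction is small on average: $\langle\mu_{\mathrm E},p\rangle\le\varepsilon$ and $\langle\rho,p\rangle\le\varepsilon$.
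3. At a fresh augmented sample from $\rho$, we have $\hat p=0$ with probability at least $1-\varepsilon/B$.

*Proof.* Let $L=\ln(4M/\delta)$, so that $BL/m\le\tau/2$. Let $\bar\phi$ be the average of $m$ independent copies of a random variable $\phi\in[0,K]$. Each of the inequalities

$$\bar\phi\le2\,\mathbb E\phi+\frac{KL}{m},\qquad \mathbb E\phi\le2\Big(\bar\phi+\frac{KL}{m}\Big) \tag{5}$$

fails with probability at most $e^{-L}$. This follows from Markov's inequality and the bounds $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$.

*The true pair survives.* By Hoeffding's inequality, $|\hat g_{w^\star}-g_{w^\star}|\le\tau$ at all $2m$ samples, except with probability $4m\,e^{-k\tau^2/(2B^2)}\le\delta/4$. Together with (A3), this gives the pointwise constraints.

Apply the first inequality in (5) to $g_{w^\star}+\tau\in[0,2B]$, whose mean under $\mu_{\mathrm E}$ is at most $2\tau$. The empirical mean of $g_{w^\star}$ is then at most $4\tau$, and that of $\hat g_{w^\star}$ is at most $5\tau$. Thus $w^\star\in\widehat{\mathbf W}$.

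*Every surviving pair has small slack under the expert.* Fix a cover attaining $M$. Apply the second inequality in (5) to $|\hat g_{w'}|\in[0,B]$ for each center $w'$. The total failure probability is at most $Me^{-L}$.

Let $w\in\widehat{\mathbf W}$ have center $w'$. Since $\hat g_w\ge-2\tau$ at the expert samples, $|\hat g_w|\le\hat g_w+4\tau$ there. The empirical mean of $|\hat g_w|$ is therefore at most $9\tau$, and that of $|\hat g_{w'}|$ is at most $10\tau$. For a fresh augmented sample $\zeta$ from $\mu_{\mathrm E}$, we get $\mathbb E|\hat g_{w'}(\zeta)|\le21\tau$. Hence

$$\mathbb E\,|\hat g_w(\zeta)+4\tau|\le26\tau. \tag{6}$$

*Violations are rare under $\rho$.* Except with probability $Me^{-L}$, each set $\{\hat g_{w'}<-3\tau\}$ that has probability greater than $L/m$ under the reference sampling contains one of the $\zeta'_j$. If $w'$ is the center of some $w\in\widehat{\mathbf W}$, this set contains none of them. So a fresh augmented sample $\zeta'$ from $\rho$ satisfies

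$$\mathbb P[\hat g_w(\zeta')<-4\tau]\le\frac Lm\le\frac{\tau}{2B}. \tag{7}$$

The failure probabilities sum to at most $\delta/4+(2M+1)e^{-L}\le\delta$.

*Conclusion.* Take $\eta=4\tau$ and $p_i(x,a)=2\,\mathbb E[(\hat g_{w_i}+\eta)_-\mid x,a]$, so that $p=2\sum_ip_i$. Since $t+2t_-=|t|$, Jensen's inequality gives, at every $(x,a)$,

$$G_i=g_{w_i}+\eta+p_i=\mathbb E\big[\,|\hat g_{w_i}+\eta|\ \big|\ x,a\big]\ge|g_{w_i}+\eta| .$$

Theorem 3.1 applies, and (6) gives $\Delta\le52n\tau$. The cost $c^\star$ is a combination of the $c_i$ with coefficients in $[-2,2]$, and

$$2\Delta+R_{c^\star}(\pi_{\mathrm E})\le104n\tau+2\tau\le\varepsilon .$$

This proves the first property. Next, $p_i\le2G_i$ gives $\langle\mu_{\mathrm E},p\rangle\le2\Delta\le\varepsilon$. By (7) and $(\hat g_{w_i}+\eta)_-\le B$, we have $\langle\rho,p_i\rangle\le\tau$, so $\langle\rho,p\rangle\le2n\tau\le\varepsilon$. The third property follows from (7) and a union bound over $i$. ∎

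We now specialize to the function classes used in [10].

**Corollary 4.1 (Linear classes).** Let $\mathbf W$ consist of the pairs $\big(\sum_{i\le n_c}\alpha_ic^{(i)},\sum_{j\le n_u}\beta_ju^{(j)}\big)$ with $\|\alpha\|_1,\|\beta\|_1\le\theta$, for given basis functions. Under the hypotheses of Theorem 4.2 with $n=n_c$, its conclusions hold with

$$m=\widetilde O\!\left(\frac{B\,n_c(n_c+n_u)}{\varepsilon}\right),\qquad k=\widetilde O\!\left(\frac{B^2n_c^2}{\varepsilon^2}\right).$$

The output is found by solving $O(n_c^2\log(2n_c))$ linear programs, each with $O(n_c+n_u)$ variables and $O(m+n_c+n_u)$ constraints.

*Proof.* The sample sizes follow from (1). The admissible coefficients $(\alpha,\beta)$ form a polytope. It suffices to find a spanner of its projection onto $\alpha$, and optimizing a linear function over this projection is a linear program.

The span of the projection is found with $O(n_c^2)$ such programs, by repeatedly maximizing and minimizing along a basis of the orthogonal complement of the span found so far. For a compact set spanning $\mathbb R^r$, the algorithm of [2] then finds a spanner with $O(r^2\log(2r))$ linear optimizations. ∎

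**Remark 4.1 (Curse of dimensionality).** The reference samples serve only the statements about $\rho$. Faithfulness holds without them, with all constraints drawn from the expert's occupancy measure, as suggested in [10]. The contrast with the forward problem is sharp: planning with a generative model can require exponentially many calls even when the optimal value function is linearly realizable [22].

**Remark 4.2 (The uncorrected cost).** The explicit cost $\bar c$ already controls every policy covered by $\rho$. If $\mu^\pi\le C\rho$, the first two properties in Theorem 4.2 give

$$0\le R_{c^\star}(\pi)\le\langle\mu^\pi-\mu_{\mathrm E},\bar c\rangle+(C+2)\varepsilon .$$

The correction is what extends this to all policies. For deterministic dynamics $\hat g_w=g_w$, so $k=1$ suffices and the output is an explicit function of the transition $(x,a,y)$.

**Remark 4.3 (Scope).** Faithfulness refers to the dynamics in which the expert acted, and we make no claim about transfer. For nonlinear value classes, finding the spanner requires a linear optimization oracle over the costs in $\widehat{\mathbf W}$. We have not optimized the number of calls to the generative model.

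## 5 Lower bounds

Both upper bounds are a product of a dimension and an entropy. We show that this product is necessary, and then turn to computation. The two statistical bounds share a final step.

**Lemma 5.1 (Unseen signs).** Let $\varepsilon,v>0$ with $q=9\varepsilon/v\le1$, and let $f$ be uniform on $\{\pm\}^D$. Suppose that each of $m$ independent observations reveals nothing with probability $1-q$, and otherwise reveals a uniformly chosen index $\ell$ together with $f_\ell$. Let $r(\ell,\pm)\ge0$ be functions of the observations and of independent randomness. Suppose that, with probability at least $4/5$, both of the following hold:

(a) $r(\ell,+)+r(\ell,-)\ge v$ for at least $D/2$ indices $\ell$;

(b) $\frac qD\sum_\ell r(\ell,f_\ell)\le\varepsilon$.

Then $m>Dv/(180\varepsilon)$.

*Proof.* Otherwise $mq\le D/20$, so with probability at least $4/5$ at most $D/4$ indices are revealed. Condition on such observations and on the independent randomness, and suppose that (a) holds.

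At least $D/4$ unrevealed indices satisfy the inequality in (a). Over these indices, the sums $\sum r(\ell,f_\ell)$ and $\sum r(\ell,-f_\ell)$ have the same conditional law and add up to at least $vD/4$. With conditional probability at least $1/2$, the first is at least $vD/8$. Then (b) fails, because $qv/8>\varepsilon$.

Hence (a) and (b) hold together with probability at most $1-\frac45\cdot\frac12=\frac35$, a contradiction. ∎

### 5.1 Known dynamics

**Theorem 5.1 (Quadratically many demonstrations).** Let $n\ge4$ and $1\le h\le n/2$ be integers, let $0<\varepsilon\le1/100$, and let $\gamma\in(0,1)$. There exist a finite model, a distribution $\rho$, and a class $\mathbf C$ of at most $n2^h$ costs with values in $\{0,1\}$ and span of dimension at most $n$, with the following property.

Suppose that, for every $c^\star\in\mathbf C$ and every expert optimal for it, a learner returns with probability at least $9/10$ an $\varepsilon$-faithful cost within $L^1(\rho)$-distance $1/100$ of $\operatorname{span}\mathbf C$. Then it needs

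$$m>\frac{nh}{1440\,\varepsilon}$$

demonstrations.

*Proof.* Let $N=n-h$. There is one state. The actions are $a_0,a_1,\dots,a_N$ and $b_{j,s}$ for $j\in[h]$ and $s\in\{\pm\}$. For $I\in[N]$ and $f\in\{\pm\}^h$, define

$$c_{I,f}(a_0)=0,\qquad c_{I,f}(a_i)=\mathbf 1\{i=I\}\quad(i\in[N]),\qquad c_{I,f}(b_{j,s})=\mathbf 1\{s\ne f_j\}.$$

These costs form $\mathbf C$. Every $c$ in their span satisfies

$$c(a_0)=0,\qquad c(b_{j,+})+c(b_{j,-})=\sum_{i=1}^Nc(a_i)\quad\text{for all }j, \tag{8}$$

so the span has dimension at most $N+h=n$. Let $\rho$ put mass $1/3$ on $a_0$, mass $1/3$ uniformly on $a_1,\dots,a_N$, and mass $1/3$ uniformly on the $b_{j,s}$.

Set $v=n/8$ and $q=9\varepsilon/v\le1/2$. At time zero the expert picks $a_0$ with probability $1-q$, and otherwise picks $b_{j,f_j}$ for a uniform $j$. It then repeats this action forever. This expert is optimal for $c_{I,f}$ for every $I$, so the learner's output $\hat c$ does not depend on $I$.

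Draw $f$ uniformly, and let $S$ be the set of $I$ for which $\hat c$ meets the requirements of the theorem. Since $\mathbb E|S|\ge0.9N$, we have $|S|\ge N/2$ with probability at least $4/5$. We work on this event.

Write $r=\hat c-\min\hat c$. Also write $\hat c=c+e$, with $c\in\operatorname{span}\mathbf C$ and $\langle\rho,|e|\rangle\le1/100$. The first condition of faithfulness reads

$$(1-q)\,r(a_0)+\frac qh\sum_jr(b_{j,f_j})\le\varepsilon. \tag{9}$$

Thus $r(a_0)\le0.02$. Since $|\hat c(a_0)|=|e(a_0)|\le0.03$, we obtain $-0.05\le\min\hat c\le0.03$.

The second condition gives $r(a_I)\ge0.99$ for every $I\in S$. Using $\sum_{i=1}^N|e(a_i)|\le0.03N$, we get

$$\sum_{i=1}^Nc(a_i)\ge(0.495-0.05-0.03)N=0.415N .$$

The average over $j$ of $|e(b_{j,+})|+|e(b_{j,-})|$ is at most $0.06$. So this quantity is at most $0.12$ for at least half of the indices $j$. For those $j$, equation (8) and $N\ge n/2\ge2$ give

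$$r(b_{j,+})+r(b_{j,-})\ge0.415N-0.12-0.06\ge N/4\ge v .$$

Together with (9), this verifies the hypotheses of Lemma 5.1 with $D=h$. ∎

For $\log n\le h\le n/2$ and constant confidence, this matches Theorem 4.1 up to a constant factor. Taking $h=\lfloor n/2\rfloor$ gives the minimax rate $\widetilde\Theta(n^2/\varepsilon)$.

The two factors have different origins. The learner must guard against about $n$ costs that the data cannot distinguish. Linearity then magnifies each remaining estimation error by about $n$.

### 5.2 Unknown dynamics

A *query learner* receives the demonstrations, makes finitely many calls to the generative model, and outputs a randomized evaluator. On input $(x,a)$, the evaluator makes finitely many further calls and returns a uniformly bounded number, whose mean is $\hat c(x,a)$.

This includes the algorithm of Section 4.2. The learned cost need not be close to the span.

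**Theorem 5.2 (Optimality of Theorem 4.2).** Let $n\ge4$ and $h\ge1$ be integers, let $0<\varepsilon\le1/100$, and let $\gamma=1/2$. There exist a class $\mathbf W$ of at most $n2^h$ pairs, satisfying (A1) and (A2) with $B=4$, and a family of instances satisfying (A3) with $\tau=0$, with the following property.

Every query learner that returns an $\varepsilon$-faithful cost with probability at least $9/10$ on each instance needs

$$m>\frac{nh}{1440\,\varepsilon}$$

demonstrations. The instances have finitely many states, action space $[0,1]$, and discontinuous kernels.

*Proof.* Throughout, $i\in[n]$, $j\in[h]$ and $\sigma,s\in\{\pm\}$, and signs are identified with $\pm1$.

*A base kernel.* There is an initial state $x_0$, intermediate states $(i,j,\sigma)$, and absorbing states $o$, $\bot$ and $z_{i,s}$.

At $x_0$, the action set is split into $nh+1$ known intervals. One leads to $o$. The interval labeled $(i,j)$ leads to $(i,j,+)$ or $(i,j,-)$ with equal probability.

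At $(i,j,\sigma)$ there are two distinct secret actions $a_{ij\sigma s}$, which lead to $z_{i,s}$. All other actions lead to $\bot$. Call this kernel $\mathsf P_0$.

*The instances.* Fix $f\in\{\pm\}^{n\times h}$ and $I\in[n]$. Obtain $\mathsf P_I$ from $\mathsf P_0$ by *disabling*, at each state $(I,j,f_{Ij})$, the secret action with $s=-$, so that it too leads to $\bot$. The true cost $c_I$ equals $s$ at $z_{I,s}$, equals $1$ at $\bot$, and vanishes elsewhere.

The optimal value function equals $2s$ at $z_{I,s}$, $2$ at $\bot$, $\sigma f_{Ij}$ at $(I,j,\sigma)$, and $0$ elsewhere. It depends only on $I$ and the $I$-th row of $f$. The resulting $n2^h$ pairs form $\mathbf W$, which satisfies (A1) and (A2) with $B=4$.

Fix one action in each interval at $x_0$, and one action at the absorbing states. Let $\pi_o$ go to $o$. Let $\pi_{ij}^{s,s'}$ choose the interval $(i,j)$, and then play $a_{ij+s}$ at $(i,j,+)$ and $a_{ij-s'}$ at $(i,j,-)$. Call these policies *listed*. A listed policy is *available* in $\mathsf P_I$ if it uses no disabled action.

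Set $v=1/8$ and $q=72\varepsilon$. The expert follows $\pi_o$ with probability $1-q$, and otherwise follows $\pi_{ij}^{f_{ij},-f_{ij}}$ for a uniform $(i,j)$. It uses only policies available in every $\mathsf P_I$, and its expected cost is $0$. It is therefore optimal in every instance, and the law of the demonstrations does not depend on $I$.

*Coupling.* Draw $f$ uniformly, and draw the secret actions independently and uniformly from $[0,1]$. Run the learner with the same demonstrations and the same randomness under $\mathsf P_0,\dots,\mathsf P_n$, obtaining $\hat c_0,\dots,\hat c_n$.

Consider training under $\mathsf P_I$, followed by one evaluation at a pair used by an available policy. Given $f$, this run is independent of the locations of the disabled actions. It makes finitely many calls, so almost surely none hits such an action, and the run under $\mathsf P_0$ is identical. By Fubini's theorem, almost surely $\hat c_I=\hat c_0$ at all the finitely many pairs used by policies available in $\mathsf P_I$.

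For listed policies and their mixtures, let $J(\pi)=\langle\mu^\pi,\hat c_0\rangle$, computed under $\mathsf P_0$. Put

$$r(\pi)=J(\pi)-\min_{\pi'\text{ listed}}J(\pi')\ \ge0 .$$

The kernel $\mathsf P_0$ does not depend on $f$. So the values of $r$ on listed policies depend on $f$ only through the demonstrations.

*Conclusion.* Let $S$ be the set of $I$ for which $\hat c_I$ is $\varepsilon$-faithful in instance $I$. As before, $|S|\ge n/2\ge2$ with probability at least $4/5$.

On this event, each listed policy $\pi$ is available in $\mathsf P_I$ for some $I\in S$. Hence $J(\pi)\ge J(\pi_{\mathrm E})-\varepsilon$ for all listed $\pi$, that is, $r(\pi_{\mathrm E})\le\varepsilon$. This gives condition (b) of Lemma 5.1, with $r((i,j),s)=r(\pi_{ij}^{s,-s})$.

For $I\in S$, the policy $\pi_{Ij}^{+,+}$ is available in $\mathsf P_I$ and has true regret $\gamma^2=1/4$. Faithfulness gives

$$\tfrac14\le J(\pi_{Ij}^{+,+})-J(\pi_{\mathrm E})+2\varepsilon\le r(\pi_{Ij}^{+,+})+2\varepsilon .$$

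The occupancy measures of $\pi_{Ij}^{+,-}$ and $\pi_{Ij}^{-,+}$ have the same sum as those of $\pi_{Ij}^{+,+}$ and $\pi_{Ij}^{-,-}$. Therefore, for all $I\in S$ and all $j$,

$$r(\pi_{Ij}^{+,-})+r(\pi_{Ij}^{-,+})=r(\pi_{Ij}^{+,+})+r(\pi_{Ij}^{-,-})\ge\tfrac18 .$$

This is condition (a), and Lemma 5.1 with $D=nh$ completes the proof. ∎

Rescaling the costs and values gives the lower bound $\Omega(Bn\log|\mathbf W|/\varepsilon)$ whenever $h\ge\log n$ and $\varepsilon\le B/400$. At constant confidence, this matches Theorem 4.2 up to a constant factor.

### 5.3 The correction is needed for efficient computation

We use the following theorem of Håstad [8]. There is a polynomial-time map from Boolean formulas to CNF formulas with three distinct variables per clause that preserves satisfiability. It sends each unsatisfiable formula to one in which no assignment satisfies more than $9/10$ of the clauses.

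**Theorem 5.3 (Hardness within the span).** Consider models with one state, $\mathcal A=[0,1]^d$, and an expert who plays the origin. The input consists of two polynomial costs $c_1,c_2$ of degree at most four, each bounded by $72$, vanishing at the origin and having integral $1$. It is promised that one of them is the true cost, and that the expert is optimal for it.

Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, coefficients $\alpha_1,\alpha_2$ such that $c=\alpha_1c_1+\alpha_2c_2$ satisfies

$$R_c(\pi_{\mathrm E})<4(\alpha_1+\alpha_2). \tag{10}$$

In particular, no such algorithm finds either of the following with $c$ in the span:

- a $1/4$-faithful cost $c$;
- a pair $w=(c,u)$ with $g_w\ge-1/2$, $\langle\mu_{\mathrm E},g_w\rangle\le1/2$ and $\int g_w=1$.

*Proof.* We first show that both tasks imply (10). Let $s=\alpha_1+\alpha_2$. The uniformly random policy has true regret $1$, and its regret under $c$ is $s+R_c(\pi_{\mathrm E})$. So $1/4$-faithfulness gives $s\ge1/2$ and $R_c(\pi_{\mathrm E})\le1/4$. In the second task, $g_w$ differs from $c$ by a constant. Hence $s=\int g_w-g_w(0)\ge1/2$ and $R_c(\pi_{\mathrm E})\le1$.

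Now let $\Phi$ be a formula. Let $\Phi_1,\Phi_2$ be obtained by fixing its first variable to false and to true. Apply Håstad's map to $\Phi_j$, and let $\chi_j$ be the multilinear extension of the fraction of satisfied clauses. It has degree at most three and mean $7/8$, and its maximum over the cube is attained at a vertex.

On actions $(t_1,t_2,b^1,b^2)$, define

$$c_j=80\,t_j\Big(\frac9{10}-\chi_j(b^j)\Big).$$

These costs have the required form. If $\Phi_j$ is unsatisfiable, then $c_j\ge0$ and the expert is optimal for it. If $\Phi_j$ is satisfiable, some action has $c_j=-8$ while the other cost vanishes.

Suppose that exactly one formula is satisfiable, say $\Phi_1$. Then the promise holds. Any solution of (10) has $s>0$. It also has $\alpha_1<\alpha_2$, because otherwise $R_c(\pi_{\mathrm E})\ge8\alpha_1\ge4s$. So the smaller coefficient identifies the satisfiable formula.

Run the algorithm with its polynomial time bound, amplify by majority vote, and keep the formula with the smaller coefficient. In case of a tie or an invalid output, keep either one. If both formulas are satisfiable, either choice preserves satisfiability.

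Repeating this for each variable produces, with high probability, a satisfying assignment of any satisfiable $\Phi$. The assignment can be checked, so $\mathrm{SAT}\in\mathrm{RP}$. ∎

Every solution of the inverse program of [10] with objective value at most $1/2$ solves the second task. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient way of sampling constraints can therefore make that program solvable in polynomial time in general.

## References

[1] P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 2008.

[3] K. Brantley, W. Sun and M. Henaff. Disagreement-regularized imitation learning. *ICLR*, 2020.

[4] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research* 29, 2004.

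[5] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82, 1989.

[6] P. Fatemi, H. Maskan, S. Sra and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[7] D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[8] J. Håstad. Some optimal inapproximability results. *Journal of the ACM* 48, 2001.

[9] O. Hernández-Lerma and J. B. Lasserre. *Discrete-Time Markov Control Processes*. Springer, 1996.

[10] A. Kamoutsi, P. Schmitt-Förster, T. Sutter, V. Cevher and J. Lygeros. Randomized algorithms and PAC bounds for inverse reinforcement learning in continuous spaces. arXiv:2405.15509, 2024.

[11] K. Kim, S. Deshmukh, N. Vlassis and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.

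[12] F. Lazzati and A. M. Metelli. Generalizing behavior via inverse reinforcement learning with closed-form reward centroids. arXiv:2509.12010, 2025.

[13] F. Lazzati, M. Mutti and A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*, 2024.

[14] A. M. Metelli, F. Lazzati and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.

[15] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

[16] E. Pauwels, D. Henrion and J. B. Lasserre. Linear conic optimization for inverse optimal control. *SIAM Journal on Control and Optimization* 54, 2016.

[17] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[18] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory* 13, 1979.

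[19] J. Skalse, N. Howe, D. Krasheninnikov and D. Krueger. Defining and characterizing reward hacking. *NeurIPS*, 2022.

[20] U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

[21] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

[22] G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[23] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

[24] L. Zhao, M. Wang and Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, 2024.
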